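\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb}
\usepackage{cite}

\def\rd{\,{\mathrm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathbf{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Noncommutative SDEs from a corrupted Wiener path]
{Optimal approximation of smooth noncommutative SDEs from a rounded or corrupted Wiener path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
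We consider strong approximation, at the final time, of autonomous systems of stochastic differential equations with $C^4_b$ coefficients, when the driving Wiener process $W$ can be evaluated only with precision $\delta$. For every such system whose diffusion vector fields fail to commute along the solution, we prove that the minimal $L^r$-error of algorithms using $n$ nonadaptive evaluations, in the worst case over the noise, has the exact order $n^{-1/2}+\delta^{\kappa}$.

The exponent is determined by what the noise may depend on. If the noise is a Borel function of the current value $W(t)$, as rounding errors are, then $\kappa=1$. If it is a Borel function of $(t,W(t))$, then $\kappa=2/3$. If only its size is restricted, then $\kappa=1/2$. For functions of $(t,W(t))$ that are $\alpha$-H\"older in time, $\kappa=2/(3-4\alpha)$ when $\alpha\leq 1/4$ and $\kappa=1$ when $\alpha\geq 1/4$, regardless of their H\"older regularity in space. In all cases the Euler--Heun scheme, with a step size chosen according to $\delta$ and $\kappa$, is optimal. The lower bound of order $\delta^\kappa$ holds even if the whole corrupted path is observed.
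\newline\newline
\textbf{Key words:} Wiener process, noisy information, analytic noise model, rounding, L\'evy area, minimal error
\newline\newline
\textbf{Mathematics Subject Classification:} 65C30, 68Q25, 60H35.
\end{abstract}
\maketitle

\section{Introduction}

This paper is concerned with optimal approximation of the value $X(T)$ of the solution of the Stratonovich system
\begin{equation}\label{SDE}
\rd X(t)=a(X(t))\rd t+\sum_{j=1}^m b_j(X(t))\circ\rd W^j(t),\qquad X(0)=\eta\in\R^d,
\end{equation}
where $W$ is an $m$-dimensional Wiener process and the coefficients are bounded together with their derivatives up to order four. An algorithm has access to $W$ only through $n$ values, each known with precision $\delta$. We ask how many correct digits of $W$ have to be paid for one correct digit of $X(T)$.

Under exact information the problem is well understood. If the fields $b_j$ commute, then $X(T)$ is a locally Lipschitz function of $W$ in the uniform norm, see \cite{Doss,Suss}. In general it depends also on the L\'evy areas of $W$ and is discontinuous in that norm. The best possible error is then of order $n^{-1/2}$, see \cite{CC,MG}. Because of the discontinuity, it is not clear how much harm small errors in $W$ can do.

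The general theory of noisy information is presented in \cite{Pla}, and equations with noisy coefficients are treated in \cite{MP}. Motivated by low precision computing, Ka{\l}u\.za, Morkisz and Przyby{\l}owicz \cite{KMP} introduced the \emph{analytic noise model}, in which one observes
\[
\tilde W(t)=W(t)+\delta\, p(t,W(t))
\]
with an unknown function $p$. For It\^o integration they showed that a smooth $p$ adds $\mathcal O(\delta)$ to the error. For H\"older $p$ their bound is much weaker, and they left sharp lower bounds open. Baranek et al.\ \cite{BKMPS} extended this analysis to systems with Lipschitz coefficients. If $p$ is $\alpha$-H\"older in time and $\beta$-H\"older in space, their bound for \eqref{SDE}, optimized over $n$, is of order $\delta^{1/(3-\min\{2\alpha,\beta\})}$, which is never better than $\delta^{1/2}$. Sharp lower bounds for this noise class are again stated as an open problem. Recently Morkisz, Przyby{\l}owicz and Wi\c{a}cek \cite{MPW} obtained matching bounds, linear in $\delta$, for scalar equations and smooth $p$. Rounding itself is discontinuous, so it belongs to none of the classes of Wiener noise considered in these papers.

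We determine the minimal error for each system \eqref{SDE} whose diffusion fields fail to commute along the solution. For nonadaptive evaluations of $\tilde W$, and in the worst case over the noise, it is $\Theta(n^{-1/2}+\delta^\kappa)$ with the following exponents.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c}
noise $\tilde W(t)-W(t)$, of size at most $\delta(1+|W(t)|)$ & $\kappa$\\ \hline
$\delta p(W(t))$, $p$ Borel (this includes rounding) & $1$\\
$\delta p(t,W(t))$, $p$ $\alpha$-H\"older in $t$, $1/4\leq\alpha\leq 1$ & $1$\\
$\delta p(t,W(t))$, $p$ $\alpha$-H\"older in $t$, $0<\alpha\leq 1/4$ & $2/(3-4\alpha)$\\
$\delta p(t,W(t))$, $p$ Borel & $2/3$\\
arbitrary & $1/2$
\end{tabular}
\end{center}
Thus rounding the path costs only $\mathcal O(\delta)$, although both the rounding map and the solution map are discontinuous. A deterministic perturbation of the same size, depending on time alone, can destroy a third of the digits, and no algorithm can restore them. For the H\"older class of \cite{KMP,BKMPS} the exponent is given by the second and third rows and does not depend on $\beta$. This settles the question raised in \cite{BKMPS} for smooth, bounded, autonomous coefficients. We do not determine the minimal error for merely Lipschitz coefficients. As in those papers, arithmetic operations are exact; for round-off inside a scheme see \cite{SG}.

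The proofs draw on several known ideas. Small fast loops in the driving path create a drift along Lie brackets \cite{McS,IW}, and a similar effect for a rotating Ornstein--Uhlenbeck process is described in \cite{FGL}. Our Lemma \ref{stab} is a quantitative statement of this kind, close in spirit to \cite{GM}. The main step in the upper bound is a sharp estimate of the area enclosed by the points $p(t_i,W(t_i))$, with no regularity of $p$ in space (Lemma \ref{area}). It combines time reversal, as in \cite{LZ,FPS}, with a Young-type estimate \cite{Young}. For the lower bounds we compare observation laws in total variation, as is done in \cite{MPW} for a single shift, and we hide loops by giving them random signs. Such mixtures are a standard tool in nonparametric testing \cite{IS}. The threshold $1/4$ is analogous to the one found in \cite{BR} for quadratic functionals.

Section 2 describes the model. In Section 3 we prove the upper bounds for the Euler--Heun scheme (Theorem \ref{upper}). Section 4 contains the lower bounds (Lemma \ref{lower}), the main result (Theorem \ref{main}), and a version in which the coefficients are also noisy (Proposition \ref{coef}). Section 5 gives examples, and Section 6 concludes.

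\section{Preliminaries}

Let $T>0$, and let $W$ be a standard $m$-dimensional Wiener process on a complete probability space $(\Omega,\Sigma,\PP)$, with respect to a filtration $\{\Sigma_t\}_{t\geq0}$ satisfying the usual conditions. We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|Y\|_q=(\E|Y|^q)^{1/q}$, and $e_1,e_2,\ldots$ for the coordinate vectors. Let $\|f\|_{C^k}$ be the largest of the supremum norms of $f$ and its derivatives up to order $k$. For $L>0$ we consider the class of equations
\[
F_L=\{(a,b,\eta)\ |\ a,b_j\in C^4(\R^d;\R^d),\ \|a\|_{C^4},\|b_j\|_{C^4},|\eta|\leq L,\ 1\leq j\leq m\}.
\]
Repeated indices $j,l$ are summed from $1$ to $m$. We set
\[
b(x)w=b_j(x)w^j,\qquad b_{jl}=(Db_l)\,b_j,\qquad [b_j,b_l]=b_{jl}-b_{lj}.
\]
We call \eqref{SDE} \emph{noncommutative} if, for some $j<l$,
\begin{equation}\label{NC}
\PP\bigl([b_j,b_l](X(t))\neq0\ \hbox{for some}\ t\in[0,T]\bigr)>0.
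\end{equation}
This holds, for instance, if $[b_j,b_l](\eta)\neq0$.

For $z,w\in\R^m$ let $z\wedge w=zw^\top-wz^\top$. For an antisymmetric matrix $\mu$ we put $c(x)\mu=\frac12\mu^{jl}[b_j,b_l](x)$, so that $c(x)(z\wedge w)=z^jw^l[b_j,b_l](x)$.

For $\alpha,\beta\in(0,1]$ we use the following classes of functions $p:[0,T]\times\R^m\to\R^m$, where the inequalities hold for all arguments:
\begin{align*}
\cK_0&=\{p\ |\ p\ \hbox{is Borel},\ |p(t,y)|\leq1+|y|\},\\
\cK_\alpha&=\{p\in\cK_0\ |\ |p(t,y)-p(t',y)|\leq(1+|y|)|t-t'|^\alpha\},\\
\cK_{\st}&=\{p\in\cK_0\ |\ p\ \hbox{does not depend on}\ t\},\\
\cK_{\alpha,\beta}&=\{p\ |\ |p(t,y)-p(t',y')|\leq|t-t'|^\alpha+|y-y'|^\beta\}.
\end{align*}
The last one is the H\"older class of \cite{KMP,BKMPS}. For $\delta\in[0,1]$, each class $\cK_\bullet$ defines a class of corrupted Wiener processes
\[
\cW_\bullet(\delta)=\{\tilde W\ |\ \tilde W(t)=W(t)+\delta p(t,W(t)),\ p\in\cK_\bullet\}.
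\]
Moreover, $\cW_{\all}(\delta)$ consists of all processes $\tilde W$, adapted or not, such that $|\tilde W(t)-W(t)|\leq\delta(1+|W(t)|)$ for $t\in[0,T]$. All these classes contain $W$ and increase with $\delta$. From now on $\cW$ denotes any one of them, and
\begin{equation}\label{kappa}
\kappa=\begin{cases}
1,&\cW=\cW_{\st},\\[2pt]
\dfrac{2}{3-4\min\{\alpha,1/4\}},&\cW=\cW_\alpha\ (0\leq\alpha\leq1)\ \hbox{or}\ \cW=\cW_{\alpha,\beta},\\[8pt]
1/2,&\cW=\cW_{\all}.
\end{cases}
\end{equation}

Fix an equation from $F_L$. The class $\Phi_n$ consists of all algorithms
\[
\cA(\tilde W)=\varphi(\tilde W(z_1),\ldots,\tilde W(z_n)),
\]
where $z_1,\ldots,z_n\in[0,T]$ are fixed and $\varphi:\R^{mn}\to\R^d$ is Borel. The points and the map may depend on the equation, on $\cW$ and on $\delta$. By $\Phi_\infty$ we denote the class of all measurable functions of the whole path $\tilde W$, with the product $\sigma$-field on the path space. For $r\in[2,\infty)$ and $n\in\mathbb N\cup\{\infty\}$, the error of $\cA$ and the $n$th minimal error are
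\begin{align*}
e^{(r)}(\cA,\cW,\delta)&=\sup_{\tilde W\in\cW(\delta)}\|X(T)-\cA(\tilde W)\|_r,\\
e_n^{(r)}(\cW,\delta)&=\inf_{\cA\in\Phi_n}e^{(r)}(\cA,\cW,\delta).
\end{align*}

For a process $U$, in continuous or discrete time, we write $U=\OO(\varepsilon)$ if $\sup_t\|U(t)\|_q\leq C_q\varepsilon$ for every $q\in[2,\infty)$, and we use the same notation for random variables. By the H\"older inequality, $\OO(\varepsilon)\OO(\varepsilon')=\OO(\varepsilon\varepsilon')$. Constants may change from line to line. In Section 3 they depend only on $T,L,d,m$ and the order of the moment. In the lower bounds they may also depend on the equation and on the noise class. They never depend on $\delta$ or on the number of evaluations.

\section{The Euler--Heun scheme for noisy information}

Let $N\in\mathbb N$, $h=T/N$ and $t_i=ih$. We write $W_i=W(t_i)$ and $\Delta W_i=W_{i+1}-W_i$, similarly for $\tilde W$, and we put $E_i=\tilde W_i-W_i$. Let
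\[
H(x,w)=x+ha(x)+\tfrac12\bigl(b(x)+b(x+b(x)w)\bigr)w.
\]
The Euler--Heun scheme based on noisy increments is
\[
\bar X_0=\eta,\qquad \bar X_{i+1}=H(\bar X_i,\Delta\tilde W_i),\qquad \cA^H_N(\tilde W)=\bar X_N.
\]
It uses $N+1$ values of $\tilde W$ and $\mathcal O(N)$ arithmetic operations. This section is devoted to the following estimate.

\begin{theorem}\label{upper}
Let $r\geq2$, let $\cW$ be one of the classes of Section 2, and let $\kappa$ be given by \eqref{kappa}. There is a constant $C$, depending only on $T,L,d,m,r$, such that for all $(a,b,\eta)\in F_L$, $\delta\in[0,1]$, $\tilde W\in\cW(\delta)$, and all $N\in\mathbb N$ with $N\delta^{2\kappa}\leq1$,
\[
\|X(T)-\cA_N^H(\tilde W)\|_r\leq CN^{-1/2}.
\]
\end{theorem}

We need three lemmas. The first says that a small adapted perturbation $g$ of $W$ acts on the solution essentially through the change of area that it causes.

Let $T'\leq2T$. Let $u,v,\zeta,\mu$ be progressively measurable processes on $[0,T']$ with values in $\R^m$, $\R^{m\times m}$, $\R^d$ and the antisymmetric $m\times m$ matrices, respectively. Consider It\^o processes satisfying
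\begin{align}
\rd g&=u\rd t+v\rd W,& g(0)&=0,\label{g}\\
\rd Z&=(a(Z)+\zeta)\rd t+b(Z)\circ\rd(W+g),& Z(0)&=\eta,\label{Z}\\
\rd X^\mu&=(a(X^\mu)+c(X^\mu)\mu)\rd t+b(X^\mu)\circ\rd W,& X^\mu(0)&=\eta.\notag
\end{align}
Let $A(t)=\int_0^t g\wedge\circ\rd(W+\frac12g)$. In It\^o form,
\begin{equation}\label{A}
A(t)=\int_0^t g\wedge\bigl((I+\tfrac12v)\rd W\bigr)+\frac12\int_0^t\bigl(g\wedge u+v-v^\top\bigr)\rd t'.
\end{equation}

\begin{lemma}\label{stab}
Let $(a,b,\eta)\in F_L$ and $\varepsilon\in(0,1]$. Assume that $|v|+|\mu|\leq C$, that $\int_0^{T'}\|\zeta(t)\|_q\rd t\leq C_q\varepsilon$ for all $q$, and that
\[
g=\OO(\varepsilon),\qquad u=\OO(1/\varepsilon),\qquad B:=A-\int_0^{\cdot}\mu\rd t=\OO(\varepsilon).
\]
Then $Z-X^\mu=\OO(\varepsilon)$, with constants depending only on $T,L,d,m$ and the constants in the assumptions.
\end{lemma}

\begin{proof}
We undo the perturbation up to second order. Put
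\[
\Psi(x,z)=x-z^jb_j(x)+\tfrac12z^jz^lb_{jl}(x),\qquad Y=\Psi(Z,g).
\]
The map $\Psi$ is of class $C^3$. Up to terms of order at least two in $z$,
\begin{gather*}
(D_x\Psi)\,b_l=b_l-z^jb_{lj},\qquad b_l(\Psi)=b_l-z^jb_{jl},\\
\partial_{z^l}\Psi=-b_l+\tfrac12z^j(b_{jl}+b_{lj}),
\end{gather*}
where fields without an argument are evaluated at $x$. Hence the functions
\begin{align*}
R_l&=(D_x\Psi)\,b_l-b_l(\Psi)-z^j[b_j,b_l](\Psi),\\
R_l'&=(D_x\Psi)\,b_l+\partial_{z^l}\Psi-\tfrac12z^j[b_j,b_l](\Psi)
\end{align*}
vanish at $z=0$ together with their first derivatives in $z$. Their derivatives $D_z^2$ and $D_xD_z^2$ grow at most polynomially in $z$, uniformly in $x$. So each $R\in\{R_l,R_l'\}$ satisfies
\begin{equation}\label{R}
|R|+|D_xR|\leq C|z|^2(1+|z|)^C,\qquad |D_zR|\leq C|z|(1+|z|)^C.
\end{equation}
The Stratonovich chain rule gives $Y(0)=\eta$ and
\begin{equation}\label{Y}
\rd Y=a(Y)\rd t+b(Y)\circ\rd W+c(Y)\circ\rd A+\rd U,
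\end{equation}
where $U(0)=0$ and
\begin{align*}
\rd U={}&R_l(Z,g)\circ\rd W^l+R_l'(Z,g)\circ\rd g^l\\
&+\bigl(D_x\Psi(Z,g)(a(Z)+\zeta)-a(Y)\bigr)\rd t.
\end{align*}

By \eqref{R}, the diffusion coefficient of $U$ is $\OO(\varepsilon^2)$. Since $Z$ and $g$ have bounded diffusion coefficients, the It\^o corrections in the drift of $U$ are $\OO(\varepsilon)$. So are the terms $R_l'u^l$ and $D_x\Psi\,a(Z)-a(Y)$. The remaining term $D_x\Psi\,\zeta$ is controlled by the assumption on $\zeta$. The Burkholder and Minkowski inequalities yield $U=\OO(\varepsilon)$.

By \eqref{A}, the processes $A$ and $B$ have diffusion coefficient $\OO(\varepsilon)$ and drift $\OO(1)$. It now follows from \eqref{Y} that $Y$ has diffusion coefficient $b(Y)+\OO(\varepsilon)$, and that the $L^q$-norm of its drift has a bounded integral over $[0,T']$. By the It\^o formula the drift of $c(Y)$ has the same property, and its diffusion coefficient is $\OO(1)$. Integration by parts gives
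\[
\int_0^tc(Y)\circ\rd B=c(Y(t))B(t)-\int_0^t(\rd c(Y))\,B-\frac12\langle c(Y),B\rangle_t,
\]
and each of the three terms is $\OO(\varepsilon)$. Writing $\hat a=a+\frac12b_{jj}$, we conclude from \eqref{Y} that
\[
Y(t)=\eta+\int_0^t\bigl(\hat a(Y)+c(Y)\mu\bigr)\rd t'+\int_0^tb(Y)\rd W+\OO(\varepsilon).
\]
Without the last term this is the It\^o equation for $X^\mu$, whose coefficients are uniformly Lipschitz. The Burkholder and Gronwall inequalities give $Y-X^\mu=\OO(\varepsilon)$. Finally, $Z-Y=\OO(\varepsilon)$ by the definition of $\Psi$.
\end{proof}

The next lemma replaces regularity in space by symmetry under time reversal. Part (i) is a discrete form of the argument in \cite{FPS}. We shall use the following consequence of the Burkholder inequality: martingale differences $\xi_i$ satisfy $\|\sum\xi_i\|_q\leq C_q(\sum\|\xi_i\|_q^2)^{1/2}$.

\begin{lemma}\label{rev}
\begin{itemize}
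\item[(i)] Let $f_i:\R^m\to\R^m$ be Borel, with $|f_i(y)|\leq(1+|y|)^2$. Then, uniformly in $k\leq N$,
\[
\sum_{i=1}^kf_i(W_i)\cdot\Delta W_{i-1}=\OO(1).
\]
\item[(ii)] Let $\ell\in\{1,2\}$. Let $G_i:(\R^m)^{\ell+1}\to\R$ be Borel, with $|G_i(y)|\leq(1+|y|)^2$ and $G_i(y_\ell,\ldots,y_0)=-G_i(y_0,\ldots,y_\ell)$. Then, uniformly in $k\leq N-\ell$,
\[
\sum_{i=0}^kG_i(W_i,\ldots,W_{i+\ell})=\OO(N^{1/2}).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $\E(\Delta W_{i-1}\,|\,W_i,\ldots,W_N)=W_i/i$. Thus the variables $f_i(W_i)\cdot(\Delta W_{i-1}-W_i/i)$, taken in decreasing order of $i$, are martingale differences. Each is $\OO(h^{1/2})$, so their sum is $\OO(1)$. Moreover,
\[
\sum_{i=1}^N\frac1i\,\|f_i(W_i)\cdot W_i\|_q\leq C_q\sum_{i=1}^N(h/i)^{1/2}\leq C_q.
\]

(ii) Denote the summands by $\Gamma_i$, and let $\phi$ be the density of $\Delta W_0$. The function $\Pi(y)=\prod_{\nu=1}^\ell\phi(y_\nu-y_{\nu-1})$ is invariant under reversal of $(y_0,\ldots,y_\ell)$. Hence, for $i\geq1$,
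\begin{align*}
\E(\Gamma_i\,|\,W_{i-1}=w)&=\int\phi(y_0-w)\,\Pi(y)G_i(y)\rd y\\
&=\frac12\int\bigl(\phi(y_0-w)-\phi(y_\ell-w)\bigr)\Pi(y)G_i(y)\rd y\\
&=\frac12\int_0^1\!\!\int\nabla\phi(z-w)\cdot(y_0-y_\ell)\,\Pi(y)G_i(y)\rd y\rd\theta,
\end{align*}
where $z=\theta y_0+(1-\theta)y_\ell$. For fixed $\theta$ we take $z$ and the increments $y_\nu-y_{\nu-1}$ as new variables. This substitution preserves the Lebesgue measure. Integrating out $\theta$ and the increments, whose joint density is $\Pi$, we obtain a Borel function $f_i$ with $|f_i(z)|\leq Ch^{1/2}(1+|z|)^2$ and
\[
\E(\Gamma_i\,|\,W_{i-1}=w)=\int\nabla\phi(z-w)\cdot f_i(z)\rd z.
\]
Since $\nabla\phi(x)=-x\phi(x)/h$, the variables
\[
\Gamma_i'=\Gamma_i+h^{-1}f_i(W_i)\cdot\Delta W_{i-1}
\]
satisfy $\E(\Gamma_i'\,|\,\Sigma_{t_{i-1}})=0$. They are $\Sigma_{t_{i+\ell}}$-measurable and $\OO(1)$. Along each residue class modulo $\ell+1$ they are martingale differences, so $\sum_{i=1}^k\Gamma_i'=\OO(N^{1/2})$. By (i), $\sum_{i=1}^k(\Gamma_i'-\Gamma_i)=\OO(h^{-1/2})$. As $\Gamma_0=\OO(1)$, the proof is complete.
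\end{proof}

We can now estimate the area enclosed by the noise.

\begin{lemma}\label{area}
Let $\gamma\in[0,1/4]$, and let $p$ be a Borel function with
\begin{equation}\label{pgamma}
|p(t,y)|\leq C(1+|y|),\qquad|p(t,y)-p(t',y)|\leq C(1+|y|)|t-t'|^\gamma.
\end{equation}
Then, uniformly in $k\leq N$,
\[
\sum_{i=0}^{k-1}p(t_i,W_i)\wedge p(t_{i+1},W_{i+1})=\OO(N^{1-2\gamma}).
\]
\end{lemma}

\begin{proof}
We consider one fixed entry of the matrix, so that $\wedge$ is real-valued in this proof. Put $p_i=p(t_i,\cdot)$ and write
\[
p_i(x)\wedge p_{i+1}(y)=S_i(x,y)+G_i(x,y),
\]
with $S_i$ symmetric and $G_i$ antisymmetric in $(x,y)$. By Lemma \ref{rev}(ii) with $\ell=1$, the terms $G_i$ contribute $\OO(N^{1/2})$. This suffices, because $1-2\gamma\geq1/2$.

To treat $S_i$, fix $x,y$, and let $\omega=(1+|x|+|y|)^2$ and $P_i=(p_i(x),p_i(y))\in\R^{2m}$. Then $S_i=\Lambda(P_i,P_{i+1})$, where
\[
\Lambda\bigl((z,z'),(w,w')\bigr)=\tfrac12(z\wedge w'+z'\wedge w)
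\]
is an antisymmetric bilinear form. For $i<i'<k$, antisymmetry and \eqref{pgamma} give
\begin{multline*}
|\Lambda(P_i,P_{i'})+\Lambda(P_{i'},P_k)-\Lambda(P_i,P_k)|\\
=|\Lambda(P_{i'}-P_i,P_k-P_{i'})|\leq C\omega\,((k-i)h)^{2\gamma}.
\end{multline*}
Let $U_k=\sum_{i<k}S_i$, and let $\Delta_\nu$ be the maximum of $|U_k-U_i-\Lambda(P_i,P_k)|$ over $0<k-i\leq2^\nu$. Then $\Delta_0=0$, and bisection gives $\Delta_{\nu+1}\leq2\Delta_\nu+C\omega(2^\nu h)^{2\gamma}$. Since $2\gamma\leq1/2$, we get $\Delta_\nu\leq C\omega2^\nu h^{2\gamma}$. Consequently, for a constant $C_0$,
\begin{equation}\label{UU}
|U_k-U_i|\leq C_0\omega\,(1+h^{2\gamma}|k-i|),\qquad0\leq i,k\leq N.
\end{equation}

We split $U$ into a Lipschitz part and a bounded part by setting
\[
M_k=\min_{0\leq i\leq N}\bigl(U_i+C_0\omega h^{2\gamma}|k-i|\bigr),\qquad f_k=U_k-M_k.
\]
These are symmetric Borel functions of $(x,y)$. We have $|M_{k+1}-M_k|\leq C_0\omega h^{2\gamma}$, and $0\leq f_k\leq C_0\omega$ by \eqref{UU}. Now
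\begin{align*}
\sum_{i=0}^{k-1}S_i(W_i,W_{i+1})={}&\sum_{i=0}^{k-1}(M_{i+1}-M_i)(W_i,W_{i+1})\\
&+f_k(W_{k-1},W_k)-f_0(W_0,W_1)\\
&+\sum_{i=0}^{k-2}\bigl(f_{i+1}(W_i,W_{i+1})-f_{i+1}(W_{i+1},W_{i+2})\bigr).
\end{align*}
The first line on the right is $\OO(Nh^{2\gamma})$ and the second is $\OO(1)$. As $f_{i+1}$ is symmetric, each summand in the third line changes sign when $(W_i,W_{i+1},W_{i+2})$ is reversed. That line is therefore $\OO(N^{1/2})$, by Lemma \ref{rev}(ii) with $\ell=2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Put $\varepsilon=N^{-1/2}$.

\emph{The classes $\cW_{\st}$, $\cW_\alpha$ and $\cW_{\alpha,\beta}$.} The scheme uses only increments of $\tilde W$, so we may subtract $p(0,0)$ from $p$. Then \eqref{pgamma} holds with $\gamma=1/4$ for $\cW_{\st}$, and with $\gamma=\min\{\alpha,1/4\}$ for the other classes. In each case $\kappa=2/(3-4\gamma)$, and $N\delta^{2\kappa}\leq1$ implies
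\begin{equation}\label{small}
\delta\leq\varepsilon,\qquad\delta^2N^{1-2\gamma}\leq\varepsilon.
\end{equation}
In particular $E_i=\OO(\varepsilon)$ and $\Delta\tilde W_i=\OO(\varepsilon)$.

To obtain adapted processes, we interpolate the data and the scheme on $[0,T+h]$ with a delay of one step. On $[0,h]$ let $V=0$ and $Z=\eta$. For $t=t_{i+1}+\theta h$, where $0\leq i<N$ and $\theta\in[0,1]$, write $x=\bar X_i$ and $w=\Delta\tilde W_i$, and let
\begin{align*}
V(t)&=\tilde W_i-\tilde W_0+\theta w,\\
Z(t)&=x+\theta ha(x)+\tfrac12\bigl(b(x)+b(x+\theta b(x)w)\bigr)\theta w.
\end{align*}
Then $Z(T+h)=\bar X_N$. By Taylor's formula, both $h(Z'(t)-a(x))$ and $b(Z(t))w$ differ from $b(x)w+\theta b_{jl}(x)w^jw^l$ by at most $C(h|w|+|w|^3)$. Also $|a(Z(t))-a(x)|\leq C(h+|w|)$. Hence \eqref{g} and \eqref{Z} hold with
\[
g=V-W,\qquad u=V',\qquad v=-I,
\]
where $|\zeta|\leq C(h+|w|+|w|^3/h)=\OO(\varepsilon)$ after time $h$, and $\zeta=-a(\eta)$ before. Moreover $u=\OO(1/\varepsilon)$. We have $g=-W$ on $[0,h]$, and
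\[
g(t)=E_{i+1}-E_0-(1-\theta)\Delta\tilde W_i-(W(t)-W_{i+1}),\qquad t=t_{i+1}+\theta h,
\]
so $g=\OO(\varepsilon)$. The same formula gives
\begin{align*}
\int_{t_{i+1}}^{t_{i+2}}g\wedge u\rd t={}&E_{i+1}\wedge\Delta W_i+E_i\wedge E_{i+1}-E_0\wedge\Delta\tilde W_i\\
&-\Bigl(\frac1h\int_{t_{i+1}}^{t_{i+2}}(W(t)-W_{i+1})\rd t\Bigr)\wedge\Delta\tilde W_i.
\end{align*}
We sum over $i<k$. The first term gives $\OO(\delta)$ by Lemma \ref{rev}(i), and the second gives $\OO(\delta^2N^{1-2\gamma})$ by Lemma \ref{area}. The third telescopes to $\OO(\delta)$. The fourth terms are martingale differences of size $\OO(h)$, so their sum is $\OO(\varepsilon)$. An incomplete interval contributes $\OO(h)$. By \eqref{small} and \eqref{A} we get $A=\OO(\varepsilon)$.

Lemma \ref{stab} with $\mu=0$ now yields $\bar X_N-X(T+h)=\OO(\varepsilon)$. Since $X(T+h)-X(T)=\OO(\varepsilon)$, the claim follows.

\emph{The class $\cW_{\all}$.} Here $\delta\leq1/N$. The noise need not be adapted, so we argue pathwise. We have
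\[
|E_i|\leq\bar E:=\delta\Bigl(1+\sup_{t\leq T}|W(t)|\Bigr)=\OO(N^{-1}).
\]
Write $H(x,w)=x+b(x)w+Q(x,w)$. Then
\begin{gather*}
|Q|+|D_xQ|\leq C(h+|w|^2),\qquad|D_wQ|\leq C|w|,\\
|D_x^2Q|\leq C(h+|w|^2+|w|^3),\qquad|H(x,w)-x|\leq C(h+|w|).
\end{gather*}
Let $Y_i=\bar X_i-b(\bar X_i)E_i$, and define the residuals $\rho_0=Y_0-\eta$ and $\rho_{i+1}=Y_{i+1}-H(Y_i,\Delta W_i)$. A direct computation gives
\begin{align*}
\rho_{i+1}={}&(b(\bar X_i)-b(Y_i))\Delta W_i+(b(\bar X_i)-b(\bar X_{i+1}))E_{i+1}\\
&+Q(\bar X_i,\Delta\tilde W_i)-Q(Y_i,\Delta W_i).
\end{align*}
Thus $\rho_0=\OO(N^{-1})$ and
\[
|\rho_{i+1}|\leq C\bar E\,(h+\bar E+|\Delta W_i|+|\Delta W_i|^2)=\OO(N^{-3/2}).
\]

Consider the flow of the scheme with exact increments, given by $\Xi_{i,i}(x)=x$ and $\Xi_{i,k+1}(x)=H(\Xi_{i,k}(x),\Delta W_k)$. We apply the Burkholder and discrete Gronwall inequalities to this recursion and to its first two derivatives in $x$. By the bounds on $Q$ we get, uniformly in $i$ and $x$,
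\[
\max_{i\leq k\leq N}\bigl(|\Xi_{i,k}(x)-x|+|D\Xi_{i,k}(x)|+|D^2\Xi_{i,k}(x)|\bigr)=\OO(1).
\]
For $q>2d$, the Sobolev inequality then bounds $\E\sup_x\max_k|D\Xi_{i,k}(x)|^q$ by a constant when $x$ ranges over any unit cube. Summing over the cubes $z+[0,1]^d$, $z\in\mathbb Z^d$, with the summable weights $(1+|z|)^{-q/2}$, we obtain
\[
K_i:=\sup_{x\in\R^d}\ \max_{i\leq k\leq N}\frac{|D\Xi_{i,k}(x)|}{(1+|x|)^{1/2}}=\OO(1).
\]
Put $M=1+\max_k|Y_k|$ and $S=\sum_{i=0}^NK_i|\rho_i|(1+|\rho_i|)^{1/2}$, so that $S=\OO(\varepsilon)$. By telescoping and the mean value inequality,
\[
|Y_k-\Xi_{0,k}(\eta)|=\Bigl|\sum_{i=0}^k\bigl(\Xi_{i,k}(Y_i)-\Xi_{i,k}(Y_i-\rho_i)\bigr)\Bigr|\leq SM^{1/2}.
\]
Since $SM^{1/2}\leq(S^2+M)/2$, we first get $M\leq2+2\max_k|\Xi_{0,k}(\eta)|+S^2=\OO(1)$, and then $Y_N-\Xi_{0,N}(\eta)=\OO(\varepsilon)$. Finally, $\bar X_N-Y_N=\OO(N^{-1})$, and $\Xi_{0,N}(\eta)-X(T)=\OO(\varepsilon)$ by the first part of the proof with $\delta=0$.
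\end{proof}

Theorem \ref{upper} tells us when to stop refining the mesh.

\begin{corollary}\label{cor}
Let $r\geq2$, $(a,b,\eta)\in F_L$, $n\geq2$ and $\delta\in[0,1]$. Let $N=\min\{n-1,\lfloor\delta^{-2\kappa}\rfloor\}$, with $N=n-1$ if $\delta=0$. Then $\cA_N^H\in\Phi_n$ and
\[
e^{(r)}(\cA^H_N,\cW,\delta)\leq C(n^{-1/2}+\delta^\kappa).
\]
\end{corollary}

\section{Lower bounds and optimality of the Euler--Heun scheme}

We show that Corollary \ref{cor} cannot be improved for any single noncommutative equation. Fix such an equation and renumber the coordinates of $W$ so that \eqref{NC} holds for $(j,l)=(1,2)$. We begin with two standard facts, for which we refer to \cite{IW}.

First, there is a Borel map $\cS:C([0,T];\R^m)\to\R^d$ that sends any driving Wiener process to the corresponding terminal value of \eqref{SDE}. In particular $X(T)=\cS(W)$. Suppose that $g$ is given by \eqref{g} with $u$ bounded and $I+v$ orthogonal. By the L\'evy and Girsanov theorems, $V=W+g$ is a Wiener process under an equivalent measure. Hence $\cS(V)=Z(T)$, where $Z$ solves \eqref{Z} with $\zeta=0$. By the Pinsker inequality, the total variation distance between the laws of $V$ and $W$ satisfies
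\begin{equation}\label{pinsker}
\TV(V,W)\leq\frac12\Bigl(\E\int_0^T|u|^2\rd t\Bigr)^{1/2}.
\end{equation}

Second, the derivative $J(t)$ of $X(t)$ with respect to $\eta$ is continuous in $t$ and invertible. For a vector field $f\in C_b^2$ and $\tau\in(0,T]$ let
\[
\cD_{f,\tau}=J(T)\int_0^\tau J(t)^{-1}f(X(t))\rd t.
\]
This is the terminal value of the linearization of \eqref{SDE} with forcing $\mathbf 1_{[0,\tau]}f(X)$ and zero initial value. Let $s\in[0,1]$, let $\chi$ be a progressively measurable process with values in $[0,1]$, and let $X^{s,\chi}$ solve \eqref{SDE} with the additional drift $s\chi(t)\mathbf 1_{[0,\tau]}(t)f(x)$. Then $X^{s,\chi}-X=\OO(s)$. Taylor's formula for the It\^o coefficients and the Gronwall inequality therefore give
\begin{equation}\label{lin}
\|X^{s,\chi}(T)-X(T)-s\cD_{f,\tau}\|_2\leq Cs\Bigl(s+\Bigl(\E\int_0^\tau(1-\chi)^2\rd t\Bigr)^{1/2}\Bigr).
\end{equation}

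If $\cD_{f,\tau}=0$ a.s.\ for all rational $\tau$, then $f(X(\cdot))\equiv0$ a.s. By \eqref{NC} we can thus fix $\tau$ such that
\[
\cD:=\cD_{[b_1,b_2],\tau}
\]
is not a.s.\ zero. We also fix $\sigma\in(0,1)$ with $\PP(|\cD|\geq3\sigma)\geq3\sigma$.

\begin{lemma}\label{two}
Let $s>0$, and let $V$ be a continuous process, possibly defined on an extension of the probability space, such that
\begin{equation}\label{twoass}
\TV(V,W)\leq\sigma,\qquad\|\cS(V)-\cS(W)-s\cD\|_2\leq\sigma^2s.
\end{equation}
Then every $\cA\in\Phi_\infty$ satisfies
\[
\|X(T)-\cA(W)\|_2+\|X(T)-\cA(V)\|_2\geq\sigma^2s.
\]
\end{lemma}

\begin{proof}
The Chebyshev inequality and the choice of $\sigma$ give the first step in
\begin{align*}
2\sigma&\leq\PP(|\cS(V)-\cS(W)|\geq2\sigma s)\\
&\leq\PP(|\cS(V)-\cA(V)|\geq\sigma s)+\PP(|\cS(W)-\cA(V)|\geq\sigma s)\\
&\leq\sigma+\PP(|\cS(W)-\cA(W)|\geq\sigma s)+\PP(|\cS(W)-\cA(V)|\geq\sigma s).
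\end{align*}
It remains to apply the Markov inequality.
\end{proof}

The first bound in the next lemma is known \cite{CC,MG}. We include it because it follows from the same construction as the second.

\begin{lemma}\label{lower}
Let $r\geq2$, and let $(a,b,\eta)\in F_L$ satisfy \eqref{NC}. For each class $\cW$ there is $c_0>0$ such that, for all $n\in\mathbb N$ and $\delta\in[0,1]$,
\[
e_n^{(r)}(\cW,\delta)\geq c_0n^{-1/2},\qquad e_\infty^{(r)}(\cW,\delta)\geq c_0\delta^\kappa.
\]
\end{lemma}

\begin{proof}
By monotonicity it suffices to take $r=2$ and, in the second bound, small $\delta>0$. Let $\cA$ be an algorithm and let $e$ be its error.

\emph{Step 1: loops with random signs.} The closed curve
\[
\psi(\theta)=(\cos2\pi\theta-1)e_1+(\sin2\pi\theta)e_2,\qquad\theta\in[0,1],
\]
satisfies $|\psi|\leq2$, $|\psi'|=2\pi$ and $\frac12\int_0^1\psi\wedge\psi'\rd\theta=\pi\,e_1\wedge e_2$. For $\lambda\in(0,1]$ and large $N$ put
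\[
h=\tau/N,\qquad\rho=\lambda^{1/2}h^{3/4},\qquad s=\pi\rho^2/h=\pi\lambda h^{1/2}.
\]
Let $\mathcal I\subset\{0,\ldots,N-1\}$. For $\xi\in\{-1,1\}^{\mathcal I}$ define
\[
g_\xi(t)=\xi_i\,\rho\,\psi(t/h-i),\qquad t\in[ih,(i+1)h],\ i\in\mathcal I,
\]
and $g_\xi=0$ elsewhere. Let $\chi$ be the indicator of the union of these intervals.

Each loop encloses the oriented area $\pi\rho^2=sh$, whatever its sign. By \eqref{A}, Lemma \ref{stab} applies to $g_\xi$ with $\varepsilon=h^{3/4}$ and $\mu=s\chi\,e_1\wedge e_2$. Together with \eqref{lin} it gives, uniformly in $\xi$,
\begin{equation}\label{loop}
\|\cS(W+g_\xi)-\cS(W)-s\cD\|_2\leq Ch^{3/4}+Cs\bigl(s+(1-|\mathcal I|/N)^{1/2}\bigr).
\end{equation}

Now let $\xi$ be uniformly distributed and independent of $W$, and set $V=W+g_\xi$. For fixed $\xi$ let $\mathcal L_\xi$ be the Cameron--Martin density of the law of $W+g_\xi$ with respect to the Wiener measure. For fixed $\xi$ and $\xi'$,
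\[
\E\,\mathcal L_\xi(W)\mathcal L_{\xi'}(W)=\exp\int_0^Tg_\xi'\cdot g_{\xi'}'\rd t=\exp\Bigl(4\pi^2\lambda h^{1/2}\sum_{i\in\mathcal I}\xi_i\xi_i'\Bigr).
\]
Averaging over $\xi$ and $\xi'$, we see that the density of the law of $V$ has second moment $(\cosh(4\pi^2\lambda h^{1/2}))^{|\mathcal I|}\leq\exp(8\pi^4\lambda^2\tau)$. Hence
\[
\TV(V,W)\leq\tfrac12\bigl(\exp(8\pi^4\lambda^2\tau)-1\bigr)^{1/2}.
\]
We fix $\lambda$ so that this is at most $\sigma$. By \eqref{loop} there are $N_0$ and $\vartheta>0$ such that \eqref{twoass} holds whenever $N\geq N_0$ and $|\mathcal I|\geq(1-\vartheta)N$.

\emph{Step 2: the bound $n^{-1/2}$.} Let $\cA\in\Phi_n$ and $N=\max\{N_0,\lceil n/\vartheta\rceil\}$. Let $\mathcal I$ correspond to the intervals that have no evaluation point in their interior. Then $\cA(V)=\cA(W)$, and Lemma \ref{two} gives $2e\geq\sigma^2s\geq c_0n^{-1/2}$.

\emph{Step 3: $\cW_\alpha$ and $\cW_{\alpha,\beta}$ with $\alpha\leq1/4$.} In Step 1 take all the intervals, and take the least $N$ with $2\pi h^{3/4-\alpha}\leq\delta$. For small $\delta$ we have $N\geq N_0$ and $h\leq1$. Then $|g_\xi|\leq2\rho\leq\delta$ and
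\[
|g_\xi(t)-g_\xi(t')|\leq2\pi\rho\min\{1,|t-t'|/h\}\leq\delta|t-t'|^\alpha.
\]
So $p(t,y)=g_\xi(t)/\delta$ is admissible for every $\xi$. Conditioning on $\xi$ gives $\|X(T)-\cA(V)\|_2\leq e$. By Lemma \ref{two},
\[
2e\geq\sigma^2\pi\lambda h^{1/2}\geq c_0\delta^{2/(3-4\alpha)}.
\]

\emph{Step 4: $\cW_\alpha$ and $\cW_{\alpha,\beta}$ with $\alpha>1/4$.} Here one shift suffices, as in \cite{MPW}. The bracket $[b_1,b_2]$ vanishes at common zeros of $b_1$ and $b_2$. By \eqref{NC} there are therefore $j\in\{1,2\}$ and $\tau'$ such that $\cD_{b_j,\tau'}$ is not a.s.\ zero. Lemma \ref{two} holds for this variable in place of $\cD$, with its own $\sigma$. Let
\[
s=\delta/\max\{1,T\},\qquad V(t)=W(t)+s\min\{t,\tau'\}\,e_j.
\]
Then $V\in\cW(\delta)$. For small $\delta$, condition \eqref{twoass} follows from \eqref{pinsker} and from \eqref{lin} with $f=b_j$ and $\chi=1$. Thus $e\geq c_0\delta$.

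\emph{Step 5: $\cW_{\all}$.} We rotate the increments of $W$, and keep the resulting path near $W$ by a small drift. Let $R_\theta=\exp(\theta\,e_1\wedge e_2)$, a rotation in the first two coordinates. Let $\chi_0:\R^m\to[0,1]$ be a Lipschitz function equal to $1$ for $|z|\leq\delta/2$ and to $0$ for $|z|\geq\delta$. For a new constant $\lambda\in(0,1]$ put $s=\lambda\delta^{1/2}$, and let $g$ solve
\[
\rd g=-\frac\lambda\delta\,g\rd t+\bigl(R_{s\chi_0(g)}-I\bigr)\rd W\quad\hbox{on}\ [0,\tau],\qquad g(0)=0.
\]
After time $\tau$ we keep $g$ constant.

On any time interval where $|g|>\delta$, the stochastic integral is constant and $|g|$ does not increase. Hence $|g|\leq\delta$, and $V=W+g$ belongs to $\cW_{\all}(\delta)$. Also $|u|\leq\lambda$, so $\TV(V,W)\leq\lambda T^{1/2}/2$ by \eqref{pinsker}.

Since $|R_\theta-I|^2\leq2\theta^2$, the It\^o formula gives, on $[0,\tau]$,
\[
\frac{\rd}{\rd t}\E|g|^2\leq2\lambda^2\delta-\frac{2\lambda}\delta\,\E|g|^2.
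\]
Thus $\E|g(t)|^2\leq\lambda\delta^2$, and $\chi=\chi_0(g)$ satisfies
\[
\E(1-\chi(t))^2\leq\PP(|g(t)|>\delta/2)\leq4\lambda.
\]
In \eqref{A} we have $g\wedge u=0$ and $\frac12(v-v^\top)=\sin(s\chi)\,e_1\wedge e_2$ on $[0,\tau]$, where $|\sin(s\chi)-s\chi|\leq s^3\leq\delta$. So Lemma \ref{stab} applies with $\varepsilon=\delta$ and $\mu=s\chi\mathbf 1_{[0,\tau]}\,e_1\wedge e_2$. With \eqref{lin} it yields
\[
\|\cS(V)-\cS(W)-s\cD\|_2\leq C\delta+Cs(s+\lambda^{1/2}),
\]
where $C$ does not depend on $\lambda$. If we fix $\lambda$ small enough, then \eqref{twoass} holds for all small $\delta$. Lemma \ref{two} gives $2e\geq\sigma^2\lambda\delta^{1/2}$.

\emph{Step 6: $\cW_{\st}$.} Let $k=\lceil\pi/\delta\rceil$ and $\theta=\pi/k$. Since $|R_\theta y-y|\leq\delta|y|$, the process $R_\theta W$ belongs to $\cW_{\st}(\delta)$. It is also a Wiener process. Hence $\cA(R_\theta W)$ is within distance $e$ in $L^2$ of both $\cS(W)$ and $\cS(R_\theta W)$. The triangle inequality and rotation invariance give
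\[
\|\cS(W)-\cS(R_\pi W)\|_2\leq k\,\|\cS(W)-\cS(R_\theta W)\|_2\leq2ke.
\]
The left-hand side does not depend on $\delta$, so it remains to show that it is positive.

Let $X'$ solve \eqref{SDE} with $b_1,b_2$ replaced by $-b_1,-b_2$. Then $X'(T)=\cS(R_\pi W)$. We use the support theorem \cite{SV}: for a Stratonovich system with $C^4_b$ coefficients, the support of the law of the solution is the uniform closure of the solutions obtained by replacing $W$ with piecewise smooth controls. We apply it to the pair $(X,X')$.

Suppose that $X(T)=X'(T)$ a.s. Then every controlled pair $(x,x')$ satisfies $x(T)=x'(T)$. If we freeze the control at time $t$, both components follow the flow of $a$ afterwards, and this flow is injective. Hence $x(t)=x'(t)$ for all $t$ and all controls, and so $X\equiv X'$ a.s. The quadratic variation of $X-X'$ then gives
\[
4\int_0^T\bigl(|b_1(X)|^2+|b_2(X)|^2\bigr)\rd t=0.
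\]
Thus $[b_1,b_2](X)\equiv0$ a.s., which contradicts \eqref{NC}.
\end{proof}

Corollary \ref{cor} and Lemma \ref{lower} together give our main result.

\begin{theorem}\label{main}
Let $r\in[2,\infty)$, and let $(a,b,\eta)\in F_L$ satisfy the noncommutativity condition \eqref{NC}. Then, uniformly in $n\geq2$ and $\delta\in[0,1]$:
\begin{itemize}
\item[(i)] $e_n^{(r)}(\cW_{\st},\delta)=\Theta(n^{-1/2}+\delta)$;
\item[(ii)] for $\cW=\cW_\alpha$ with $\alpha\in[0,1]$, and for $\cW=\cW_{\alpha,\beta}$ with $\alpha,\beta\in(0,1]$,
\[
e_n^{(r)}(\cW,\delta)=\begin{cases}
\Theta\bigl(n^{-1/2}+\delta^{2/(3-4\alpha)}\bigr),&\alpha\leq1/4,\\[2pt]
\Theta\bigl(n^{-1/2}+\delta\bigr),&\alpha\geq1/4;
\end{cases}
\]
\item[(iii)] $e_n^{(r)}(\cW_{\all},\delta)=\Theta(n^{-1/2}+\delta^{1/2})$.
\end{itemize}
In each case the Euler--Heun scheme of Corollary \ref{cor} attains this order. The constants in the upper bounds are uniform over $F_L$, while those in the lower bounds depend on the equation.
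\end{theorem}

\begin{remark}
The noise in Step 3 is a deterministic function of time, and the noise in Step 5 is adapted. Both are continuous and bounded by $\delta$. The exponents $2/3$ and $1/2$ therefore remain the same if one admits only continuous, nonanticipating noise of absolute size at most $\delta$.
\end{remark}

In \cite{KMP,BKMPS} the integrand or the coefficients are corrupted as well. For smooth equations the two sources of error simply add up. Let $\mathcal G_L$ be the class of It\^o equations
\[
\rd X=a(X)\rd t+b(X)\rd W,\qquad X(0)=\eta,
\]
with $\|a\|_{C^5},\|b_j\|_{C^5},|\eta|\leq L$. An algorithm now knows $\eta$ and uses at most $n$ evaluations in total. It evaluates $\tilde W\in\cW(\delta_2)$ at fixed times, and Borel functions $\tilde a,\tilde b_j$ at adaptively chosen points, where $|\tilde a-a|\leq\delta_1$ and $|\tilde b_j-b_j|\leq\delta_1$. Its error is the supremum of the $L^r$-error over $\mathcal G_L$ and over all such $\tilde a,\tilde b,\tilde W$.

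\begin{proposition}\label{coef}
Let $m\geq2$ and $r\geq2$, and let the precisions $\delta_1,\delta_2\in[0,1]$ be known. Then the $n$th minimal error in $\mathcal G_L$ is $\Theta(n^{-1/2}+\delta_1+\delta_2^\kappa)$.
\end{proposition}

\begin{proof}
The class $\mathcal G_L$ contains a noncommutative equation: take $a=0$ and $\eta=0$, let $b_1$ and $b_2$ be small multiples of $e_1$ and $\sin(x^1)e_1$, and let the other fields vanish. Lemma \ref{lower} gives the lower bounds $n^{-1/2}$ and $\delta_2^\kappa$. The two equations with $b=0$ and $a=\pm\min\{1,L\}\delta_1e_1$ admit the same information, which gives the lower bound $\delta_1$.

For the upper bound we smooth the coefficients. Given $N$, let $\ell=\max\{\delta_1,N^{-1/2}\}^{1/5}$. Choose $\phi\in C_c^\infty(\R^d)$ with $\sum_{z\in\mathbb Z^d}\phi(x-z)=1$. For $f\in\{a,b_1,\ldots,b_m\}$ let $P_z$ be the tensor product polynomial interpolating $\tilde f$ on $\ell(z+\{0,\ldots,4\}^d)$, and put
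\[
\bar f(x)=\sum_{z\in\mathbb Z^d}\phi(x/\ell-z)P_z(x).
\]
The map $\tilde f\mapsto\bar f$ is linear and local, and it reproduces polynomials of degree at most four. Subtracting the Taylor polynomial of $f$ at $x$, we get
\[
|D^k(\bar f-f)(x)|\leq C(\ell^5+\delta_1)\ell^{-k}\leq C\ell^{5-k},\qquad0\leq k\leq5.
\]
By the case $k=0$ and the Gronwall inequality, the solution of the It\^o equation with coefficients $\bar a,\bar b$ differs from $X$ by $\OO(\ell^5)$. The Stratonovich form of that equation, with drift $\bar a-\frac12\bar b_{jj}$, belongs to $F_{L'}$ for some $L'=L'(L,d,m)$. We apply the Euler--Heun scheme to it. Each step needs a bounded number of values of $\tilde a$ and $\tilde b$. So, for large $n$, we can take $N$ of order $\min\{n,\delta_2^{-2\kappa}\}$ and use Theorem \ref{upper}. For bounded $n$ the output $\eta$ suffices.
\end{proof}

\section{Examples}

\subsection{Problems}
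Let $f\in C_b^4(\R)$ be nonconstant. The pair
\[
\Bigl(W^1(T),\ \int_0^Tf(W^1(t))\rd W^2(t)\Bigr)
\]
is the terminal value of \eqref{SDE} with $a=0$, $\eta=0$, $b_1=(1,0)$ and $b_2=(0,f(x^1))$. It is a version, with bounded integrand, of the second test problem in \cite{KMP}. Since $[b_1,b_2]=(0,f'(x^1))$, condition \eqref{NC} holds and Theorem \ref{main} applies. It also applies to the scalar equation $\rd X=\rd W^1+\sin X\circ\rd W^2$, $X(0)=0$, for which the bracket is $\cos x$.

\subsection{Noise}
Let $\mathrm{fl}$ be a coordinatewise floating-point rounding rule with relative error at most $\delta$, where overflow and underflow are disregarded. Then $\mathrm{fl}(W)\in\cW_{\st}(\delta)$. The same holds for fixed-point rounding with spacing $\delta/\sqrt m$. The rule may be biased, as truncation is, and the algorithm need not know it. By Corollary \ref{cor}, the error is $\mathcal O(n^{-1/2}+\delta)$. The lower bound in Theorem \ref{main}(i) concerns the whole class, not each individual rule.

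A rounding rule that changes with time according to an unknown schedule, or an unknown time-dependent measurement bias, gives an element of $\cW_0(\delta)$. Errors that may depend on the history of the path are covered by $\cW_{\all}(\delta)$.

\subsection{Required precision}
Consider a noncommutative equation from $F_L$ and a small target error $\varepsilon$. By Theorem \ref{main}, to guarantee this error throughout a noise class it is necessary and sufficient, up to constant factors, that $n\geq\varepsilon^{-2}$ and $\delta\leq\varepsilon^{1/\kappa}$. So the values of $W$ must carry
\[
\kappa^{-1}\log_2(1/\varepsilon)+\mathcal O(1)
\]
correct binary digits. The factor $\kappa^{-1}$ equals $1$ for $\cW_{\st}$, $3/2$ for $\cW_0$, and $2$ for $\cW_{\all}$.

\section{Conclusions}

For every noncommutative autonomous system with $C_b^4$ coefficients we found the exact order of the minimal error under nonadaptive noisy information about the Wiener process. In the classes considered, regularity of the noise in space plays no role, and rounding the path adds only $\mathcal O(\delta)$. A power of $\delta$ is lost when the H\"older exponent of the noise in time is below $1/4$, or when the noise may depend arbitrarily on the path. The optimal algorithm needs to know $\delta$ and $\kappa$. Choosing the step size from the data, and treating merely Lipschitz coefficients, are not addressed here.

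\end{document}
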